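# Sharp Iteration Counts for Explicit Pseudo-Transient Continuation on Periodic Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the cost of the explicit pseudo-transient method of Han and Han depends on the mesh width $h$ for finite difference approximations of smooth, periodic, fully nonlinear parabolic problems. We assume that the principal part is a scalar elliptic operator times a diffusion matrix with positive real eigenvalues, and that the exact solution tends to a linearly stable steady state. No potential, monotonicity or smallness of the data is required. With suitable fixed parameters, the method finds the steady state selected by the dynamics to a residual tolerance $\tau$ in $O(h^{-1}\log(1/\tau))$ evaluations if the diffusion matrix is smoothly symmetrizable, as it is for every scalar equation. If its eigenvalues have multiplicity at most $k$, the count is $O(h^{-2k/(k+1)}\log(1/\tau))$. For Frankel's second-order iteration the exponent is $2-1/k$. Linear examples show that no fixed parameters improve these exponents, and that a non-real eigenvalue can force a cost of order $h^{-2}$.

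**Key words:** *pseudo-transient continuation, explicit method, mesh dependence, cross-diffusion, approximate symmetrizer*

**Mathematics Subject Classification:** *65H10, 65M12, 65N22*

## 1 Introduction

This paper asks how many iterations explicit pseudo-transient continuation (ΨTC) needs on a discretized partial differential equation. The task of ΨTC is to compute the limit $u^*$, as $t\to\infty$, of the solution of

$$u'=-F(u),\qquad u(0)=u_0. \tag{1.1}$$

The equation $F(u)=0$ may have many roots, and only this one is wanted. Implicit forms of the method [12] solve a linear system at every step. The form introduced by Han and Han [10] uses one evaluation of $F$ per step and no linear solves.

Kelley and Liao [13] proved that the explicit method converges to $u^*$ if the pseudo-time step $\delta$ is small enough and $F'(u^*)$ has positive real eigenvalues. Their proof compares the iteration with Euler's method, so the admissible step depends on the Lipschitz constant of $F$. For a second-order elliptic operator that constant is of order $h^{-2}$, and the argument shows no advantage over the $h^{-2}$ steps that Euler's method needs.

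We find the admissible step, and with it the cost, for smooth periodic problems whose solution approaches a linearly stable steady state. The principal part is assumed to be a scalar elliptic operator times a diffusion matrix $A$. The worst-case number of evaluations for a fixed tolerance, with the best fixed parameters, has the following order.

| Diffusion matrix along the solution | Han and Han [10] | Frankel [8] |
|---|---|---|
| positive eigenvalues, smoothly symmetrizable | $h^{-1}$ | $h^{-1}$ |
| positive eigenvalues, multiplicity at most $k$ | $h^{-2k/(k+1)}$ | $h^{-(2-1/k)}$ |

The upper bounds cover the whole iteration, starting from $u_0$, and the limit is the dynamically correct steady state. The Jacobian $F'(u^*)$ may have complex eigenvalues. Some condition on the spectrum of $A$ is necessary: if a constant $A$ has a non-real eigenvalue, both methods need at least of order $h^{-2}$ steps.

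For convex gradient problems, acceleration by momentum is classical [15], and Calder and Yezzi [4] analyze it for variational PDEs. Chen and Wei [5] and Lee, Ryu and Yun [14] treat monotone equations that are given as a gradient plus another operator. Spectral arguments for general vector fields give results that are local [2] or restricted to affine problems [1]. Second-order pseudo-time iterations are also used for non-variational nonlinear PDEs, where iteration counts close to $h^{-1}$ have been observed [16, 17]. We know of no earlier proof of that count for a general class of such problems with several steady states, and no earlier appearance of the other exponents in this setting. Small-mass limits of damped second-order equations [9, 11] and Runge–Kutta–Chebyshev methods [19] are related, but do not give these bounds.

The proof has three ingredients.

1. The iteration discretizes a damped wave system that may be only weakly hyperbolic. We control it with an approximate symmetrizer of the kind used by D'Ancona and Spagnolo [7] and by Colombini, Nishitani and Rauch [6]. The derivative bound we need is a weak form of an estimate of Bronshtein [3], and has an elementary proof.
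2. An energy estimate bounds high differences of the error in terms of low ones. We apply it twice, with different symmetrizers, to avoid any loss in the exponent.
3. In low norms the iteration is then a small perturbation of the parabolic flow, uniformly in time.

We define the iterations in § 1.1. The upper and lower bounds are proved in § 2, and § 3 describes some problems to which they apply.

### 1.1 The Explicit Iterations

Fix $\epsilon>0$, $\delta>0$ and $\theta\in\{0,1\}$, and let $\omega=\delta/(\delta+\epsilon)$.

**Algorithm 1**

> $z_0=\delta F(u_0)$
>
> **for** $n=0,1,\dots$ **do**
>
> $\quad y_n=u_n-\theta z_n$; return $y_n$ if $\|F(y_n)\|_\infty\le\tau$
>
> $\quad z_{n+1}=\omega(\epsilon F(y_n)+z_n)$
>
> $\quad u_{n+1}=u_n-z_{n+1}$
>
> **end for**

The choice $\theta=1$ is the method of Han and Han as stated in [13]. The choice $\theta=0$ is Frankel's iteration, also known as the heavy ball method. We ignore the stopping test in the analysis. With

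$$m=\delta^2/\epsilon,\qquad v_n=-z_n/\delta,$$

we have $\omega=m/(m+\delta)$, $v_0=-F(u_0)$, and

$$m\frac{v_{n+1}-v_n}{\delta}+v_{n+1}+F(y_n)=0,\qquad u_{n+1}=u_n+\delta v_{n+1},\qquad y_n=u_n+\theta\delta v_n. \tag{1.2}$$

In particular, $-v_{n+1}$ is a convex combination of $F(u_0),F(y_0),\dots,F(y_n)$.

## 2 Theory

On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ consider

$$u_t=-G(x,Ju),\qquad u(0)=u_0,\qquad Ju=(u,\nabla u,\nabla^2u), \tag{2.1}$$

where $u$ takes values in $\mathbb R^M$.

**Assumption 2.1.**

1. Problem (2.1) has a smooth solution on $[0,\infty)\times\mathbb T^d$, and $u(t)\to u^*=u(\infty)$ in every $C^l(\mathbb T^d)$.
2. $G$ is smooth on an open neighborhood $\mathcal N$ of the compact set $\mathcal K=\{(x,Ju(t,x)) : x\in\mathbb T^d,\ 0\le t\le\infty\}$.
3. On $\mathcal N$ we have $\partial G/\partial u_{x_ix_j}=-a_{ij}A$. Here $a$ is a smooth symmetric positive definite $d\times d$ matrix, and $A$ is a smooth $M\times M$ matrix with positive real eigenvalues.
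4. All eigenvalues of the linearization of $u\mapsto G(x,Ju)$ at $u^*$ have positive real part.

We set $k=1$ if there is a smooth symmetric positive definite $S$ on $\mathcal N$ such that $SA$ is symmetric. Otherwise $k$ is the largest algebraic multiplicity of an eigenvalue of $A$ on $\mathcal N$. In the second case $k\ge2$, because a matrix with simple eigenvalues and spectral projections $\Pi_i$ is symmetrized by $\sum\Pi_i^T\Pi_i$. Define

$$\beta=1+\frac{k-1}{k+\theta}.$$

Thus $\beta=2k/(k+1)$ if $\theta=1$, and $\beta=2-1/k$ if $\theta=0$.

On the uniform periodic grid of width $h$, let $D_i^\pm$ be the one-sided difference quotients. We obtain $J_h$ from $J$ by replacing $\partial_i$ with $\frac12(D_i^++D_i^-)$ and $\partial_i\partial_j$ with $D_{ij}=\frac12(D_i^+D_j^-+D_i^-D_j^+)$. Algorithm 1 is applied to $F_h(u)=G(x,J_hu)$, starting from the grid values of $u_0$. We write $\rho$ for the spectral radius.

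**Theorem 2.2.** *Let Assumption 2.1 hold and let $\epsilon=\epsilon_0h^2$, where $\epsilon_0>0$ is fixed and*

$$4d\,\epsilon_0\max_{\mathcal K}\rho(a)\rho(A)<\frac4{1+2\theta}. \tag{2.2}$$

*There are $c,C,\gamma,h_0>0$ such that, for $h\le h_0$, the map $F_h$ has a zero $u_h^*$ with $\|u_h^*-u^*\|_\infty\le Ch^2$ and the following property. If $\epsilon\le\delta\le ch^\beta$, then for all $n\ge0$,*

$$\|u_n-u(n\delta)\|_\infty\le C\delta^2/\epsilon,\qquad \|u_n-u_h^*\|_\infty+\|F_h(y_n)\|_\infty\le Ce^{-\gamma n\delta}.$$

*In particular, for $\delta=ch^\beta$ and $\tau\le1/2$, Algorithm 1 stops after $O(h^{-\beta}\log(1/\tau))$ evaluations of $F_h$.*

For $\theta=1$ the constant in (2.2) is the $4/3$ of the linear theory [10, 13].

Throughout the proof, $C$ may depend on the problem, on $\epsilon_0$ and on the orders of the norms involved. It does not depend on $h$, $\delta$, $n$ or the parameters $\eta$ and $\Xi$ introduced below. Fix a compact neighborhood $\mathcal K'\subset\mathcal N$ of $\mathcal K$ on which (2.2) still holds. "Near $\mathcal K$" will mean in a fixed smaller neighborhood, so that short segments stay in $\mathcal K'$.

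### 2.1 An Approximate Symmetrizer

If $k\ge2$, let $0<\eta\le1$ and $\Lambda=\eta^{1-k}$. If $k=1$, let $\eta=0$ and $\Lambda=1$. We write $|v|_S^2=v^TSv$, and $\partial$ for any first derivative on $\mathcal N$.

**Lemma 2.3.** *There is a smooth symmetric matrix function $S=S_\eta$ such that, on $\mathcal K'$ and for all $v,w\in\mathbb R^M$,*

$$C^{-1}|v|\le|v|_S\le C\Lambda|v|,\qquad |Av|_S\le C|v|_S, \tag{2.3}$$

$$|w^T(SA-A^TS)v|\le2\eta|v|_S|w|_S, \tag{2.4}$$

$$|w^T(\partial S)v|+|w^T\partial(SA)v|\le C\Lambda|v|_S|w|_S. \tag{2.5}$$

*Proof.* For $k=1$ use the given symmetrizer. For $k\ge2$ put

$$S=\eta\int_{\mathbb R}e^{-2\eta|t|}\,T(t)\,dt,\qquad T(t)=(e^{itA})^*e^{itA}.$$

This matrix is real, since conjugation replaces $t$ by $-t$. We have $T'=i(TA-A^TT)$, so integration by parts and the Cauchy–Schwarz inequality give (2.4). Since $A$ commutes with $e^{itA}$, we have $|Av|_S\le\|A\|\,|v|_S$.

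The eigenvalues of $e^{itA}$ have modulus one. The Cayley–Hamilton theorem therefore gives $|v|\le C\sum_{j=1}^M|e^{ijtA}v|$. Squaring and averaging over $0\le t\le1/\eta$ proves the lower bound in (2.3).

Let $R(\lambda)=(\lambda-A)^{-1}$ and let $\Gamma$ be the line $\operatorname{Im}\lambda=\eta$. By Plancherel's theorem,

$$|v|_S^2=\frac\eta\pi\int_\Gamma|R(\lambda)v|^2\,|d\lambda|. \tag{2.6}$$

It suffices to prove the remaining bounds near each point of $\mathcal K'$. Group the eigenvalues into clusters around the distinct eigenvalues at that point. A cluster has a smooth spectral projection $\Pi$ and a characteristic polynomial $\chi$ of degree $j\le k$, with smooth coefficients and real roots $\lambda_1,\dots,\lambda_j$. Moreover $R\Pi=N/\chi$, where $N$ is a matrix polynomial of degree $j-1$ with smooth coefficients. Hölder's inequality gives

$$\eta\int_\Gamma\frac{(1+|\lambda|)^{2j-2}}{|\chi(\lambda)|^2}\,|d\lambda|\le C\eta^{2-2j}\le C\Lambda^2. \tag{2.7}$$

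Summing over the clusters proves the upper bound in (2.3).

We claim that

$$|\partial\chi/\chi|\le C\Lambda\quad\text{on }\Gamma. \tag{2.8}$$

This is clear for large $|\lambda|$. It is also clear if $j<k$, because $|\chi|\ge\eta^j$. For $j=k$, let $\lambda_0$ be the mean of the roots and write

$$\chi(\lambda)=(\lambda-\lambda_0)^k+\sum_{i=2}^kb_i(\lambda-\lambda_0)^{k-i},\qquad r^2=\sum_{i=1}^k(\lambda_i-\lambda_0)^2=-2b_2.$$

Since $|b_i|\le Cr^2$, the functions $Cr^2\pm b_i$ are smooth and nonnegative. A smooth $f\ge0$ satisfies Glaeser's inequality $|\partial f|\le C\sqrt f$ on compact subsets of its domain, as Taylor's formula shows. Hence $|\partial b_i|\le Cr$. On $\Gamma$ we also have

$$|\chi|\ge\eta^{k-1}\max_i|\lambda-\lambda_i|\ge\eta^{k-1}r/C,\qquad|\chi'/\chi|\le k/\eta\le k\Lambda.$$

As $\partial\chi=-\chi'\,\partial\lambda_0+\sum(\partial b_i)(\lambda-\lambda_0)^{k-i}$, this proves (2.8).

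Now $\partial(R\Pi)=\partial N/\chi-(\partial\chi/\chi)\Pi R$. By (2.6)–(2.8),

$$\eta\int_\Gamma|(\partial R)v|^2\,|d\lambda|\le C\Lambda^2(|v|^2+|v|_S^2)\le C\Lambda^2|v|_S^2.$$

Differentiating (2.6) gives the bound for $\partial S$. The bound for $\partial(SA)=(\partial S)A+S\,\partial A$ follows from it and (2.3). □

### 2.2 Estimates on the Grid

Let $\|w\|^2=h^d\sum_x|w(x)|^2$. We write $D^lw$ for the collection of all forward differences of order $l$, and $\|w\|_l=\sum_{i\le l}\|D^iw\|$. The Sobolev and Gagliardo–Nirenberg inequalities

$$\|w\|_\infty\le C\|w\|_d,\qquad \|D^iw\|_{L^{2l/i}}\le C\|w\|_\infty^{1-i/l}\|w\|_l^{i/l}\quad(0<i\le l)$$

hold uniformly in $h$. To see this, apply the continuous inequalities to a tensor product B-spline of high order with coefficients $w$.

Fix $s=d+4$. Suppose that $\tilde y$ is bounded, uniformly in $h$, in a norm of sufficiently high order, and that $(x,J_h\tilde y)$ is near $\mathcal K$. Let $\|p\|_s\le r_0$, where $r_0$ is a small constant. Then $\Phi=F_h(\tilde y+p)-F_h(\tilde y)$ satisfies the Moser estimates

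$$\|\Phi\|_l\le C\|p\|_{l+2},\qquad\|\Phi-F_h'(\tilde y)p\|_l\le C\|p\|_s\|p\|_{l+2}, \tag{2.9}$$

$$\|D^l\Phi-PD^lp\|\le C\|p\|_{l+1}\quad(l\ge1),\qquad P=-\sum_{i,j}(a_{ij}A)(\zeta)D_{ij}, \tag{2.10}$$

where $\zeta=(x,J_h(\tilde y+p))$.

The continuous proofs [18, Ch. 13] carry over. Repeated use of the product rule and of

$$D_i^+\Psi(w)=\int_0^1\Psi'(w+thD_i^+w)\,dt\;D_i^+w$$

gives the usual expansion of a composite function, with translated factors and averaged coefficients. Its terms are bounded by the Hölder and Gagliardo–Nirenberg inequalities. For (2.10) the latter is applied to $DJ_hp$, which is bounded. The term containing $D^lJ_hp$ has a coefficient within $O(h)$ of the derivative of $G$ at $\zeta$, and $h\|D^lJ_hp\|\le C\|p\|_{l+1}$.

Next let $\zeta$ be any grid function near $\mathcal K$ with $|D\zeta|\le C$, and suppose that $\eta$ and $h\Lambda$ are small. Evaluate $a$, $A$ and $S$ at $\zeta$, and put

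$$(w,\varphi)_*=h^d\sum_x\varphi^TSw,\qquad\|w\|_*^2=(w,w)_*.$$

Let $\mathfrak a$ and $\mathfrak k$ be the symmetric and skew parts of the form

$$\frac{h^d}2\sum_x\sum_\pm\sum_{i,j}a_{ij}\,(D_i^\pm\varphi)^TSA\,D_j^\pm w,$$

and write $[w]^2=\mathfrak a(w,w)$.

In the $S$ inner product, $A$ is within $\eta$ of its self-adjoint part, by (2.4). The Bauer–Fike theorem and continuity of eigenvalues show that each eigenvalue of that part is within $2M\eta$ of an eigenvalue of $A$. By (2.5), the norms $|\cdot|_S$ at adjacent grid points agree up to a factor $1+Ch\Lambda$. It follows from (2.2) that, for a fixed $\kappa<4/(1+2\theta)$,

$$C^{-1}\|Dw\|_*\le[w]\le C\|Dw\|_*,\qquad\epsilon[w]^2\le\kappa\|w\|_*^2. \tag{2.11}$$

Summation by parts and Lemma 2.3 give

$$|(Pw,\varphi)_*-\mathfrak a(w,\varphi)-\mathfrak k(w,\varphi)|\le C\Lambda[w]\,\|\varphi\|_*, \tag{2.12}$$

$$|\mathfrak k(w,\varphi)|\le C\eta[w][\varphi],\qquad|\mathfrak k(w,\varphi)|\le C\big(\eta\|D^2w\|_*+\Lambda[w]\big)\|\varphi\|_*. \tag{2.13}$$

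We also need interpolation in the weighted norm. Let $\Xi\ge\Lambda$ and $\mu_l=\Xi^{-l}\|D^lw\|_*$. Summation by parts and (2.5) give $\mu_l^2\le C\mu_{l-1}(\mu_{l+1}+\mu_l)$. By Young's inequality and induction, for every $\varsigma>0$,

$$\mu_l\le\varsigma\mu_{l''}+C_\varsigma\mu_{l'}\qquad(l'<l<l''). \tag{2.14}$$

### 2.3 The Linearized Flow

For $0\le t\le\infty$, let $L_0(t)$ be the linearization of $G(x,Ju)$ at the exact solution $u(t)$. Let $L_h(t)$ have the same coefficients, with $J_h$ in place of $J$. Denote by $U_h(t,t')$ the solution operator of $w'+L_h(t)w=0$. For $h=0$, differences are to be read as derivatives.

**Lemma 2.4.** *There are $h_0>0$ and $0<\gamma\le1/2$ such that, for $0\le h\le h_0$, $l\ge0$ and $t\ge t'\ge0$,*

$$\|U_h(t,t')w\|_l\le Ce^{-2\gamma(t-t')}\|w\|_l,\qquad\|w\|_{l+2}\le C\|L_h(\infty)w\|_l.$$

*Proof.* Use the weights for $\zeta=(x,Ju(t))$, with one fixed small $\eta$ if $k\ge2$. They are uniformly Lipschitz in $x$ and $t$. By (2.11)–(2.14) we have Gårding's inequality

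$$(D^lL_h(t)w,D^lw)_*\ge C^{-1}\|w\|_{l+1}^2-C\|w\|^2. \tag{2.15}$$

Also $|(L_h(t)w,\varphi)_*|\le C\|w\|_1\|\varphi\|_1$. Hence, after a fixed shift, the numerical ranges of the operators $L_h(\infty)$ lie in a fixed sector of half-angle less than $\pi/2$.

The resolvents $(\lambda-L_h(\infty))^{-1}$ are uniformly bounded for $\operatorname{Re}\lambda\le0$ and small $h$. For large $|\lambda|$ this follows from the sector bound, and for $h=0$ from Assumption 2.1(4) and compactness of the resolvent. If it failed otherwise, there would be sequences $h\to0$, $\lambda_h\to\lambda$ and $w_h$ with $\|w_h\|=1$ and $\|(\lambda_h-L_h(\infty))w_h\|\to0$. By (2.15), $\|w_h\|_1$ would be bounded. A subsequence of the trigonometric interpolants would then converge in $L^2$ to an eigenfunction of $L_0(\infty)$ with eigenvalue $\lambda$, contrary to Assumption 2.1(4).

The resolvent bound at $\lambda=0$, together with (2.15) at order $l+1$ and one summation by parts, gives the second assertion. The resolvent bounds extend slightly into the right half-plane, so the Cauchy integral for the semigroup gives $\|e^{-tL_h(\infty)}\|\le Ce^{-t/C}$. Choose $T$ such that $\|e^{-TL_h(\infty)}\|\le1/4$.

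We have $|((L_h(t)-L_h(\infty))w,\varphi)_*|\le o(1)\|w\|_1\|\varphi\|_1$ as $t\to\infty$, uniformly in $h$. The energy estimate from (2.15) with $l=0$, applied to the difference of the two evolutions, shows that $\|U_h(t'+T,t')\|\le1/2$ for large $t'$. The same energy estimate bounds $U_h$ on intervals of bounded length. This proves the first assertion for $l=0$.

For $l\ge1$, (2.15) and interpolation show that solutions satisfy $\frac d{dt}\|D^lw\|_*^2+4\|D^lw\|_*^2\le C\|w\|^2$. The first assertion follows with the same $\gamma$. □

We now construct a reference sequence. Only finitely many norms will be used, so fix a sufficiently large order $l$. By consistency, (2.9) and Lemma 2.4, the map $w\mapsto w-L_h(\infty)^{-1}F_h(u^*+w)$ takes a ball $\|w\|_l\le Ch^2$ into itself. Brouwer's theorem gives a zero $u_h^*$ of $F_h$ with $\|u_h^*-u^*\|_l\le Ch^2$.

The function $u_t$ solves the linearized equation. By Lemma 2.4, $u_t$ and $u_{tt}$ are $O(e^{-2\gamma t})$ in every Sobolev norm. Put

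$$\tilde u(t)=u(t)+(1-e^{-t})(u_h^*-u^*).$$

The residual $\tilde u'+F_h(\tilde u)$ tends to zero as $t\to\infty$. Its time derivative is $O(h^2e^{-2\gamma t})$ by consistency, so the residual obeys the same bound. Define

$$\tilde u_n=\tilde u(n\delta),\qquad\tilde v_0=v_0,\qquad\tilde v_{n+1}=(\tilde u_{n+1}-\tilde u_n)/\delta,\qquad\tilde y_n=\tilde u_n+\theta\delta\tilde v_n.$$

We have $\epsilon_0h^2\le\delta\le m$ and $v_0=\tilde u'(0)+O(h^2)$. Taylor's formula therefore shows that, in each norm we use,

$$f_n:=m\frac{\tilde v_{n+1}-\tilde v_n}\delta+\tilde v_{n+1}+F_h(\tilde y_n)=O(me^{-2\gamma n\delta}). \tag{2.16}$$

Let $e_n=u_n-\tilde u_n$, $q_n=v_n-\tilde v_n$, $p_n=e_n+\theta\delta q_n$ and $\Phi_n=F_h(y_n)-F_h(\tilde y_n)$. Then $e_0=q_0=0$ and

$$m\frac{q_{n+1}-q_n}\delta+q_{n+1}+\Phi_n+f_n=0,\qquad e_{n+1}=e_n+\delta q_{n+1}. \tag{2.17}$$

### 2.4 Controlling the High Frequencies

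In this subsection we fix $n$ and suppose that $m$ is small and that $\|p_i\|_s\le r_0$ for $0\le i\le n$. Put

$$X_l=\max_{0\le i\le n+1}e^{\gamma i\delta}\|p_i\|_l,\qquad Z=X_s+m.$$

Equation (2.17) says that $q_{i+1}=\omega q_i-(1-\omega)(\Phi_i+f_i)$. Since $\omega e^{\gamma\delta}\le(1+\omega)/2$, (2.9) and (2.16) imply

$$\|q_i\|_l\le C(X_{l+2}+m)e^{-\gamma i\delta}\qquad(i\le n+1). \tag{2.18}$$

The functions $\zeta_i=(x,J_hy_i)$, $i\le n$, are near $\mathcal K$ and satisfy $|D\zeta_i|\le C$. By the remark after (1.2), $\|v_i\|_{s-2}\le C$. Since $y_{i+1}-y_i=\delta((1+\theta)v_{i+1}-\theta v_i)$, we obtain

$$|\zeta_{i+1}-\zeta_i|\le C\delta. \tag{2.19}$$

**Lemma 2.5.** *Let $j\ge1$ and $\sigma\ge j+3$. There is $c_0>0$ such that the following statements hold when $\eta+\sqrt m\,\Lambda\le c_0$.*

*(a) If $\eta^2m\le c_0^2(\epsilon+\theta\delta)$, then $X_j\le C\Lambda^{j+2}Z$.*

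*(b) If $\Xi\ge\Lambda$ and $\eta\sqrt m\,\Xi\le c_0$, then $X_j\le C\Lambda^{j+2}(Z+\Xi^{j+1-\sigma}X_\sigma)$.*

*Proof.* Let $g_0$ be the asserted bound for $X_j$ without its factor $C$. Consider one step $i\le n$. Use the weights for $\zeta_i$ and write $g=g_0e^{-\gamma i\delta}$. Note that $h\Lambda\le Cc_0$, because $m\ge\epsilon$.

Set $Q=D^jq_i$ and $W=D^j(e_i-\delta q_i/2)$, and let $Q^+$ and $W^+$ be the corresponding quantities at index $i+1$. A bar denotes the mean of the two values and $\Delta$ their difference. Then

$$\Delta W=\delta\bar Q,\qquad Y:=D^jp_i=\bar W+\theta\delta\bar Q-\tfrac{1+2\theta}4\,\delta\,\Delta Q. \tag{2.20}$$

Introduce the symmetric forms

$$\mathfrak m=(m+\delta/2)(\cdot,\cdot)_*-\tfrac{1+2\theta}4\,\delta^2\mathfrak a,\qquad\mathfrak c=(\cdot,\cdot)_*+\theta\delta\,\mathfrak a.$$

By (2.11),

$$\delta^2[\varphi]^2\le\kappa m\|\varphi\|_*^2,\qquad C^{-1}m\|\varphi\|_*^2\le\mathfrak m(\varphi,\varphi)\le\tfrac32m\|\varphi\|_*^2. \tag{2.21}$$

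Apply $D^j$ to (2.17) and use (2.3), (2.10) and (2.12). Since $\|p_i\|_{j+1}\le C([Y]+\|p_i\|)$, we obtain, for every $\varphi$,

$$\delta^{-1}\mathfrak m(\Delta Q,\varphi)+\mathfrak c(\bar Q,\varphi)+\mathfrak a(\bar W,\varphi)=-\mathfrak k(Y,\varphi)+\mathcal R(\varphi), \tag{2.22}$$

where $|\mathcal R(\varphi)|\le C\Lambda([Y]+g)\|\varphi\|_*$.

Define the energy and the dissipation by

$$V=\mathfrak c(W,W)+2\mathfrak m(Q,W)+4m\big(\mathfrak m(Q,Q)+[W]^2\big),\qquad\mathcal D^2=[\bar W]^2+m\,\mathfrak c(\bar Q,\bar Q).$$

Let $V^+$ be the same expression in $W^+$ and $Q^+$, with the same weights. We have $2|\mathfrak m(Q,W)|\le3m\,\mathfrak m(Q,Q)+\frac12\|W\|_*^2$. Hence $V$ is equivalent to $\|W\|_*^2+m^2\|Q\|_*^2+m[W]^2$.

First take $\varphi=\Delta Q$ in (2.22). By (2.13), (2.21) and $\delta\le m$,

$$\sqrt m\,\|\Delta Q\|_*\le C\big(\mathcal D+(\eta+h\Lambda)[Y]+g\big).$$

By (2.20), $[Y]\le C(\mathcal D+\sqrt m\|\Delta Q\|_*)$. For small $c_0$ these inequalities give

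$$[Y]+\sqrt m\,\|\Delta Q\|_*\le C(\mathcal D+g). \tag{2.23}$$

Next take $\varphi=\bar W+4m\bar Q$. Since $\Delta W=\delta\bar Q$, the left side of (2.22) equals

$$\frac{V^+-V}{2\delta}+[\bar W]^2+4m\,\mathfrak c(\bar Q,\bar Q)-\mathfrak m(\bar Q,\bar Q)\ \ge\ \frac{V^+-V}{2\delta}+\mathcal D^2.$$

To estimate the right side, note that $\bar W=D^jw$ with $w=e_i+\delta(q_{i+1}-q_i)/4$. By (2.3) and (2.18), $\|w\|_*\le C\Lambda Ze^{-\gamma i\delta}$. Inequality (2.14), with $\Xi=\Lambda$ and orders $0<j<j+1$, yields

$$\Lambda\|\bar W\|_*\le\varsigma\mathcal D+C_\varsigma g. \tag{2.24}$$

Consequently

$$|\mathcal R(\varphi)|+|\mathfrak k(Y,\bar W)|\le C(\mathcal D+g)\big((c_0+\varsigma)\mathcal D+C_\varsigma g\big).$$

The remaining term satisfies

$$m|\mathfrak k(Y,\bar Q)|\le Cc_0(\mathcal D+g)\mathcal D. \tag{2.25}$$

In case (a), this follows from the first bound in (2.13) and from $(\epsilon+\theta\delta)[\bar Q]^2\le C\mathfrak c(\bar Q,\bar Q)$. In case (b), inequality (2.14) with orders $j+1<j+2<\sigma$ gives

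$$\|D^2Y\|_*\le C\Xi\big([Y]+\Xi^{j+1-\sigma}\|D^\sigma p_i\|_*\big)\le C\Xi(\mathcal D+g),$$

and (2.25) follows from the second bound in (2.13).

For small $\varsigma$ and $c_0$ we conclude that

$$V^+-V+\delta\mathcal D^2\le C_\varsigma\delta g^2.$$

Also $W^+=\bar W+\delta\bar Q/2$ and $Q^+=\bar Q+\Delta Q/2$. By (2.21), (2.23) and (2.24),

$$\Lambda^2V^+\le C(\varsigma^2+c_0^2)\mathcal D^2+C_\varsigma g^2.$$

Given any constant $K$, we can therefore choose $\varsigma$ and $c_0$ so that

$$(1+K\Lambda^2\delta)V^+\le V+C\delta g^2.$$

Passing to the weights for $\zeta_{i+1}$ multiplies $V^+$ by at most $1+C_1\Lambda\delta$, by (2.5), (2.19) and (2.21). Choose $K$ so that $1+K\Lambda^2\delta\ge(1+C_1\Lambda\delta)e^{2\delta}$. Writing $V_i^+$ for $V^+$ at step $i$, we find

$$V_i^+\le e^{-2\delta}V_{i-1}^++C\delta g_0^2e^{-2\gamma i\delta},\qquad V_{-1}^+=0.$$

Since $\gamma\le1/2$, it follows that $V_i^+\le Cg_0^2e^{-2\gamma i\delta}$. Finally, $\|D^jp_{i+1}\|^2\le CV_i^+$, and the lower differences are bounded by interpolation. □

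### 2.5 Convergence to the Steady State

*Proof of Theorem 2.2.* We first show that, under the hypothesis of § 2.4 and for small $c$ and $h_0$,

$$X_{s+4}\le C\Lambda_1Z,\qquad\Lambda_1=h^{-(k-1)/(k+\theta)}. \tag{2.26}$$

Since $h^\beta=h/\Lambda_1$, we have $m\Lambda_1^2\le c^2/\epsilon_0$. If $k=1$, then (2.26) is Lemma 2.5(a).

If $k\ge2$, take $\eta_1=h^{1/(k+\theta)}$, so that $\eta_1^{1-k}=\Lambda_1$. The quotient $\eta_1^2m/(\epsilon+\theta\delta)$ is at most $c/\epsilon_0$ when $\theta=1$, and at most $c^2/\epsilon_0^2$ when $\theta=0$. Let

$$j=s+4,\qquad\sigma=j+1+(k-1)(j+2)(j+3).$$

Lemma 2.5(a) at order $\sigma$ gives $X_\sigma\le C\Lambda_1^{\sigma+2}Z$.

Now use the better conditioned symmetrizer with $\eta_2=\eta_1^{1/(j+2)}$. Its constant $\Lambda_2=\eta_2^{1-k}$ satisfies $\Lambda_2^{j+2}=\Lambda_1$. Lemma 2.5(b) applies with $\Xi=\Lambda_1/\eta_2$, and

$$\Xi^{j+1-\sigma}X_\sigma\le C\eta_2^{\sigma-j-1}\Lambda_1^{j+3}Z=CZ.$$

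This proves (2.26).

We next prove by induction that, for a constant $B$ to be chosen,

$$\|p_i\|_s\le Bme^{-\gamma i\delta}. \tag{2.27}$$

This holds for $i=0$. Suppose it holds for $i\le n$, and take $c$ so small that $Bm\le r_0$. Then (2.18) and (2.26) are available.

Put $w_i=e_i+mq_i$. By (2.17), $w_{i+1}=w_i-\delta(\Phi_i+f_i)$. Let $w(t)$ interpolate these values linearly at the times $i\delta$. On $[i\delta,(i+1)\delta]$, for $i\le n$,

$$w'+L_h(t)w=L_h(t)(w-p_i)+\big(L_h(t)p_i-\Phi_i\big)-f_i.$$

By (2.9), (2.16), (2.18) and $\delta\le m$,

$$\|w(t)-p_i\|_{s+2}\le Cm(X_{s+4}+m)e^{-\gamma t}.$$

The coefficients of $L_h(t)$ and $F_h'(\tilde y_i)$, and their differences of the orders needed, agree to $O(\delta)$. Hence (2.9) and (2.27) give

$$\|L_h(t)p_i-\Phi_i\|_s\le C(1+B)mX_{s+2}e^{-\gamma t}.$$

We now apply Duhamel's formula, with $w(0)=0$ and Lemma 2.4. We also use $\|p_i-w_i\|_s\le m\|q_i\|_s$ for $i\le n+1$, and (2.26). The result is

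$$Z\le C_0m+C_0(1+B)m\Lambda_1Z,$$

where $C_0$ does not depend on $B$ or $n$. Choose $B=2C_0$, and then choose $c$ so small that $C_0(1+B)m\Lambda_1\le1/2$. Then $Z\le Bm$, which proves (2.27) for $i=n+1$.

By (2.27), (2.18), (2.9) and the Sobolev inequality,

$$\|e_n\|_\infty+\|\Phi_n\|_\infty\le Cme^{-\gamma n\delta}\qquad\text{for all }n.$$

Finally, $\tilde u(t)-u(t)=O(h^2)=O(m)$, while $\tilde u_n-u_h^*$ and $F_h(\tilde y_n)$ are $O(e^{-2\gamma n\delta})$. The theorem follows. □

### 2.6 Limits on the Step Size

The exponents in Theorem 2.2 are attained by linear problems. Let $E$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. Let $H$ have a one in position $(k,1)$ and zeros elsewhere. Consider

$$G=-(I+E)\nabla\!\cdot\!\nabla u+H\partial_1u+u. \tag{2.28}$$

At frequency $\xi\in\mathbb Z^d$ the eigenvalues are $1+|\xi|^2+\varpi$, where $\varpi^k=i\xi_1|\xi|^{2k-2}$. Since $|\varpi|\le|\xi|^2$, their real parts are at least one, and Assumption 2.1 holds for all smooth data.

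We also consider

$$G=-A\,\nabla\!\cdot\!\nabla u+u, \tag{2.29}$$

where $A$ is constant, has its spectrum in the open right half-plane, and has a non-real eigenvalue.

**Theorem 2.6.** *Let $h$ be small and let $\epsilon,\delta>0$ be arbitrary. Suppose that the iterates of Algorithm 1 are bounded for every initial grid function. Then $\delta\le Ch^\beta$ for (2.28), and $\delta\le Ch^2$ for (2.29), with $C$ independent of $\epsilon$ and $h$. In both cases, if $u_0$ is a nonzero constant, then*

$$\|F_h(y_n)\|_\infty\ge\tfrac12\|F_h(u_0)\|_\infty\qquad\text{whenever }n+1\le1/(3\delta).$$

*Proof.* Put $\nu=1/k$ for (2.28) and $\nu=0$ for (2.29). For each integer $1\le\xi\le1/h$, the operator $F_h$ has an eigenvector with spatial factor $e^{i\xi x_1}$ whose eigenvalue satisfies

$$\operatorname{Re}\lambda>0,\qquad C^{-1}\xi^2\le|\lambda|\le C\xi^2,\qquad\operatorname{Im}\lambda\ge C^{-1}\xi^{2-\nu}. \tag{2.30}$$

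This is immediate for (2.29). For (2.28), let $\xi_h=2h^{-1}\sin(\xi h/2)$ and take $\lambda=1+\xi_h^2+\varpi$, where $\varpi^k=ih^{-1}\sin(\xi h)\,\xi_h^{2k-2}$ and $\arg\varpi=\pi/(2k)$.

Write $r=\epsilon/\delta$ and $\ell=\epsilon\lambda$. On this eigenvector, (1.2) has the characteristic equation

$$(1+r)\mu^2-\big(2+r-(1+\theta)\ell\big)\mu+1-\theta\ell=0.$$

The initialization corresponds to $u_{-1}=(1+\delta\lambda)u_0$. It fails to excite both roots only if $1/(1+\delta\lambda)$ is a root. Substitution shows that this requires $\theta=1$ and $\ell=1$, which (2.30) excludes. Boundedness therefore puts both roots in the closed unit disc.

For a polynomial $a_2\mu^2+a_1\mu+a_0$ with $a_2>0$ and both roots in that disc, the Schur–Cohn conditions give

$$|a_0|\le a_2,\qquad|a_2a_1-a_0\bar a_1|\le a_2^2-|a_0|^2. \tag{2.31}$$

If $\theta=0$, taking the imaginary part in the second condition gives $(2+r)\operatorname{Im}\ell\le r(2+r)$. Thus $\delta\operatorname{Im}\lambda\le1$. The choice $\xi=\lfloor1/h\rfloor$ yields $\delta\le Ch^{2-\nu}$.

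If $\theta=1$, put

$$N=r(2+r)+2\operatorname{Re}\ell-|\ell|^2,\qquad T=r\operatorname{Re}\ell+|\ell|^2.$$

The second condition reads $|T-N+i(2+r)\operatorname{Im}\ell|\le N$. Hence

$$(\operatorname{Im}\ell)^2\le\frac{2TN}{(2+r)^2}\le|\ell|(r+|\ell|)^2.$$

In terms of $\lambda$, conditions (2.31) therefore imply

$$|\lambda|\le\frac2\epsilon+\frac1\delta,\qquad\operatorname{Im}\lambda\le\sqrt{\epsilon|\lambda|}\,\Big(\frac1\delta+|\lambda|\Big).$$

At $\xi=\lfloor1/h\rfloor$ the first inequality shows that either $\delta\le Ch^2$, which is enough, or $\epsilon\le Ch^2$. In the latter case the second inequality gives $\xi^{1-\nu}\le C(h/\delta+h\xi^2)$. Take $\xi=\lfloor c_1h^{-1/(1+\nu)}\rfloor$, with $c_1$ small enough that the last term can be absorbed. Then $\delta\le Ch^{2/(1+\nu)}$, as claimed.

On constants, $F_h(u)=u$. By the remark after (1.2), $|v_n|\le\max(|u_0|,|y_0|,\dots,|y_{n-1}|)$. Induction gives $|y_n-u_0|\le\frac32(n+1)\delta|u_0|$ for $n+1\le1/(3\delta)$, which proves the last assertion. □

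## 3 Examples

Every scalar equation has $k=1$. This includes problems with drift and several stable states, such as

$$u_t=\nabla\cdot(\alpha(x,u)\nabla u)+b(x)\cdot\nabla u+u-u^3,\qquad\alpha>0.$$

It also includes fully nonlinear equations such as $u_t=\log\det(I+\nabla^2u)-u-g(x)$, along solutions for which $I+\nabla^2u$ is uniformly positive definite. Whenever the solution converges smoothly to a linearly stable state, both iterations find the discrete approximation of that state in $O(h^{-1}\log(1/\tau))$ evaluations.

The order $h^{-1}$ cannot be improved by any method that only forms linear combinations of $u_0$ and residuals. Take $G=-\nabla\cdot\nabla u+u-g$ and $u_0=0$, where $g\ge0$ is nonzero and supported in a small ball. The steady state is positive everywhere, but each evaluation enlarges the support of the iterates by only $O(h)$.

Multiple eigenvalues occur in cross-diffusion. For the chemotaxis system

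$$u_t=\nabla\cdot(\alpha(u)\nabla u-u\nabla v)+u(1-u),\qquad v_t=\nabla\cdot\nabla v-v+u,$$

with $\alpha>0$, the diffusion matrix is

$$A=\begin{pmatrix}\alpha(u)&-u\\0&1\end{pmatrix}.$$

Suppose that Assumption 2.1 holds. If $\alpha(u)$ stays away from $1$, then $k=1$. If $\alpha(u)=1$ at some point where $u\ne0$, then $k=2$. In that case Theorem 2.2 guarantees the exponent $4/3$ for the method of Han and Han and $3/2$ for Frankel's. These are upper bounds for this particular system. Theorem 2.6 shows that both are attained in the class $k=2$.

## 4 Conclusions

For smooth periodic problems satisfying Assumption 2.1, explicit ΨTC can take steps much larger than Euler's method allows and still follow the dynamics to the correct steady state. Real eigenvalues are needed only for the diffusion matrix, and their multiplicity determines the worst-case cost. The predictor of Han and Han adds the damping $\delta\mathfrak a$ in (2.22), which is why its exponent is smaller than Frankel's when $k\ge2$.

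The lower bounds of Theorem 2.6 concern these two iterations with fixed parameters and do not apply to every explicit method. We have not treated boundaries, nonsmooth solutions or variable steps. The constant $c$ in the step restriction depends on the trajectory, and an adaptive rule that finds it remains to be developed.

## References

[1] M. Akian, S. Gaubert, Z. Qu and O. Saadi, Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes, arXiv:2009.10427.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes, in *Proceedings of AISTATS*, 2020.

[3] M.D. Bronshtein, The Cauchy problem for hyperbolic operators with characteristics of variable multiplicity, *Trudy Moskov. Mat. Obshch.* 41 (1980) 83–99.

[4] J. Calder and A. Yezzi, PDE acceleration: a convergence rate analysis and applications to obstacle problems, *Res. Math. Sci.* 6 (2019), article 35.

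[5] L. Chen and J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009.

[6] F. Colombini, T. Nishitani and J. Rauch, Weakly hyperbolic systems by symmetrization, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 19 (2019) 217–251.

[7] P. D'Ancona and S. Spagnolo, Quasi-symmetrization of hyperbolic systems and propagation of the analytic regularity, *Boll. Unione Mat. Ital.* 1-B (1998) 169–185.

[8] S.P. Frankel, Convergence rates of iterative treatments of partial differential equations, *Math. Tables Aids Comput.* 4 (1950) 65–75.

[9] J.K. Hale and G. Raugel, Upper semicontinuity of the attractor for a singularly perturbed hyperbolic equation, *J. Differential Equations* 73 (1988) 197–214.

[10] T. Han and Y. Han, Solving large scale nonlinear equations by a new ODE numerical integration method, *Applied Mathematics* 1 (2010) 222–229.

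[11] C. Josz and X. Li, Singular perturbation in heavy ball dynamics, arXiv:2407.15044.

[12] C.T. Kelley and D.E. Keyes, Convergence analysis of pseudo-transient continuation, *SIAM J. Numer. Anal.* 35 (1998) 508–523.

[13] C.T. Kelley and L.-Z. Liao, Explicit pseudo-transient continuation, *Pacific Journal of Optimization* 9 (2013) 77–91.

[14] J. Lee, E.K. Ryu and C. Yun, Nesterov acceleration with operator decomposition, arXiv:2604.11105.

[15] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983) 372–376.

[16] L. Räss, I. Utkin, T. Duretz, S. Omlin and Y.Y. Podladchikov, Assessing the robustness and scalability of the accelerated pseudo-transient method, *Geosci. Model Dev.* 15 (2022) 5757–5786.

[17] H. Schaeffer and T.Y. Hou, An accelerated method for nonlinear elliptic PDE, *J. Sci. Comput.* 69 (2016) 556–580.

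[18] M.E. Taylor, *Partial Differential Equations III: Nonlinear Equations*, Springer, New York, 1996.

[19] J.G. Verwer, W.H. Hundsdorfer and B.P. Sommeijer, Convergence properties of the Runge–Kutta–Chebyshev method, *Numer. Math.* 57 (1990) 157–178.
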